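\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\Attn}{\mathsf{Attn}}
\newcommand{\NN}{\mathsf{NN}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{HSR-Free Sparse Attention Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is a major cost of running Large Language Models (LLMs) on long
contexts. Chen, Liang, Sha, Shi and Song showed that, in fixed dimension,
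sparse attention can decode $m$ tokens against $n$ cached keys in
$O(mn^{4/5})$ time. Their proof imports the Half-Space Reporting (HSR) data
structure of Agarwal, Eppstein and Matou\v{s}ek. We give a proof that imports
no data structure. For their main theorem, on ReLU attention with Gaussian
inputs, it is enough to keep a list of the keys of large norm. The proof takes
half a page and uses only the Cauchy--Schwarz and Markov inequalities. It also
lowers the preprocessing time from $O(n^{\lfloor d/2\rfloor})$ to $O(n)$, where
$d$ is the dimension, and the number of cached keys read per token to
$O(n^{3/5}+\log(1/\delta))$, where $\delta$ is the failure probability. For the
companion theorem on Softmax attention with arbitrary keys, one sample and one
lookup table suffice. We also recover the error bound and the prompt
prefilling bounds, the Softmax prefilling bound holding in expectation.
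\end{abstract}

\section{Introduction}

A transformer \cite{vsp17} compares each new token with every token in its
context, so LLMs slow down as contexts grow. Sparse attention aims to evaluate
only the comparisons that matter. We write $n$ for the context length, $m$ for
the number of queries and $d$ for the dimension, which is a constant here, as
it is in \cite{cls24}. The inputs are $Q\in\R^{m\times d}$ and
$K,V\in\R^{n\times d}$.

\begin{definition}[Softmax attention]
$\Attn_s(Q,K,V):=D^{-1}A_sV$, where $A_s:=\exp(QK^\top/\sqrt d)$ entrywise and
$D:=\diag(A_s{\bf 1}_n)$.
\end{definition}

\begin{definition}[ReLU attention]
For a power $\alpha\in\mathbb N_+$ and a threshold $b\in\R$,
$\Attn_r(Q,K,V):=D^{-1}A_rV$, where $A_r:=\max\{QK^\top/\sqrt d-b,0\}^\alpha$
entrywise and $D:=\diag(A_r{\bf 1}_n)$. A zero row of $A_r$ gives a zero output
row.
\end{definition}

In \emph{generation decoding}, the cache $K,V$ is preprocessed and $m\ll n$
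queries then arrive one at a time. In \emph{prompt prefilling}, $m=\Theta(n)$
and all work is counted. Direct evaluation takes $O(mn)$ time in both cases.
Chen, Liang, Sha, Shi and Song \cite{cls24} reduce this to $O(mn^{4/5})$ for
decoding, and extend the method to prefilling. They show that few keys have a
score above $b$, and they find those keys with the HSR data structure of
\cite{aem92}.

Our starting point is that a large inner product needs a long vector. Gaussian
queries are rarely long, and neither are Gaussian keys. So one short list,
made before any query is seen, contains every key that will be activated.

\paragraph{Our contributions:}
\begin{itemize}
\item We prove the main theorem, \cite[Theorem 4.1]{cls24}, with better bounds,
by scanning this list (Theorem~\ref{thm:relu}). The whole argument is the proof
of Theorem~\ref{thm:relu:formal}, which uses no other result of this paper.
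\item Separately, we give self-contained proofs of the Softmax decoding theorem
for arbitrary keys and of its error bound (Theorems~\ref{thm:soft}
and~\ref{thm:err}).
\item We extend both arguments to prefilling (Theorems~\ref{thm:relu_pre}
and~\ref{thm:soft_pre}).
\end{itemize}

\paragraph{Comparison with Previous Works.}
The only earlier proof of the main theorem that we know is the one in
\cite{cls24}. It combines a chi-square tail bound, a Gaussian tail bound,
Bernstein's inequality for each row, and the HSR theorem. Most of the difficulty
lies in the HSR theorem, which is quoted there without proof and rests on the
shallow cuttings and partitions of \cite{m92}. We replace it by the
Cauchy--Schwarz inequality, and we replace the row-by-row sparsity analysis by a
single count of long keys.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim}
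fixes conventions. Sections~\ref{sec:main} and~\ref{sec:ext} state the theorems,
numbered as in \cite{cls24}. Section~\ref{sec:overview} explains the ideas, and
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the paper. Complete
proofs are in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Attention Acceleration for Long Contexts}
Gupta et al.\ \cite{ghs25} use range searching to approximate full Softmax
attention in subquadratic time in fixed dimension. Huang and Chen \cite{hc26}
improve this to match the known bounds for maximum inner product. In dimension
$\Theta(\log n)$, Haverbeck et al.\ \cite{hap26} give conditional lower bounds
that hold even after polynomial preprocessing. Dehghankar and Asudeh \cite{da26}
build a practical exact index that discards groups of keys using bounding balls.

\subsection{ReLU Sparsity and Pruning by Length}
The threshold $\sqrt{0.4\log n}$ and the exponent $4/5$ go back to work on
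training shifted ReLU networks \cite{syz21}. In that setting, Alman et al.\
\cite{als22} avoid HSR by preprocessing the inner products between weights and
known data points. Discarding short vectors by Cauchy--Schwarz is a standard
device in inner product search, used for example in LEMP \cite{tgm15}. A
query-independent set containing all heavy keys is the idea of LevAttention
\cite{kbkw24}, where the set is defined by leverage scores. What we add is the
observation that pruning by length alone proves the theorem of \cite{cls24}.

\subsection{Half-Space Reporting}
Our Softmax algorithms are assembled from classical ideas: $\epsilon$-nets
\cite{hw87}, conflict lists of a random sample \cite{c88}, and enclosing the
query by ray shooting at query time \cite{m93}. A query may take $n^{4/5}$ time,
so one level of sampling is enough, and we need no stored triangulation or
search tree. For prefilling we also exchange points and half-spaces, a familiar
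step in offline problems such as bichromatic closest pair \cite{aesw91}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The rows of $Q,K,V$ are $q_i,k_j,V_j$. The
\emph{score} of key $j$ for a query $q$ is $\langle q,k_j\rangle/\sqrt d$. The
norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest absolute
entry. Logarithms are natural. Constants in $O(\cdot)$ may depend on $d$, and
$\wt O(\cdot)$ also hides powers of $\log n$. Operations on real numbers have
unit cost.

For a failure probability $\delta\in(0,1)$ and standard deviations
$\sigma_q,\sigma_k>0$, the ReLU threshold of \cite{cls24} is
\begin{equation}\label{eq:b}
b:=4\bigl(1+d^{-1}\log(m/\delta)\bigr)^{1/2}\sigma_q\sigma_k\sqrt{0.4\log n}.
\end{equation}
It factors as
\begin{equation}\label{eq:factor}
b\sqrt d=\rho_q\rho_k,\qquad
\rho_q:=2\sigma_q\sqrt{d+\log(m/\delta)},\qquad
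\rho_k:=2\sigma_k\sqrt{0.4\log n}.
\end{equation}

\subsection{Softmax Attention with Index Set}
For nonempty $R\subseteq[n]$, let $\Attn_R(q)$ be the Softmax attention of $q$ on
the keys and values indexed by $R$. Let $\NN(r,q,K)$ be the indices of the
$\lceil r\rceil$ largest scores. In \cite{cls24}, each Softmax query comes with a
threshold $b$ chosen to cut out $\NN(n^{4/5},q,K)$. We choose it strictly below
the lowest selected score, so that this set consists of the scores greater
than $b$.

\begin{definition}[Massive activation, \cite{cls24}]\label{def:massive}
Let $\gamma\in[0,1]$, $\beta_1\ge\beta_2\ge0$ and $R=\NN(n^\gamma,q,K)$. The pair
$(q,K)$ has $(\gamma,\beta_1,\beta_2)$ massive activation if
$\langle q,k_j\rangle$ averages at least $\beta_1\|q\|\log n$ over $j\in R$, and
is at most $\beta_2\|q\|\log n$ for every $j\notin R$.
\end{definition}

In this definition and in the error bound, the factor $1/\sqrt d$ is absorbed
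into $q$, as it is in \cite[Definition B.2]{cls24}.

\section{Main Results on Generation Decoding}\label{sec:main}

We start with ReLU attention, for which Algorithm~\ref{alg:relu} is the entire
method.

\begin{algorithm}[ht]
\caption{ReLU attention from a list of long keys}\label{alg:relu}
\begin{algorithmic}[1]
\Procedure{Init}{$K$}
\State $L\gets\{j\in[n]:\|k_j\|>\rho_k\}$
\EndProcedure
\Procedure{Inference}{$q$}
\State Let $J$ be $L$ if $\|q\|\le\rho_q$, and $[n]$ otherwise
\State When decoding, add to $J$ the tokens generated so far
\State $w_j\gets\max\{\langle q,k_j\rangle/\sqrt d-b,0\}^\alpha$ for $j\in J$
\State \Return $\sum_{j\in J}w_jV_j/\sum_{j\in J}w_j$, or $0$ if no $w_j$ is positive
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[ReLU decoding, informal version of
Theorem~\ref{thm:relu:formal}]\label{thm:relu}
Let $K$ have independent $\N(0,\sigma_k^2)$ entries, let $Q$ have independent
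$\N(0,\sigma_q^2)$ entries, and let $b$ be as in Eq.~\eqref{eq:b}. After $O(n)$
preprocessing, Algorithm~\ref{alg:relu} computes exact ReLU attention for $m$
generated tokens. With probability at least $1-\delta$, it takes time
\[
O\bigl(m\,(n^{3/5}+\log(1/\delta)+m)\bigr).
\]
In the range of \cite{cls24}, this is $O(mn^{4/5})$.
\end{theorem}

The range in question is $m=O(n^{4/5})$ and $\log(1/\delta)=O(n^{4/5})$. Both
conditions are needed by the proof in \cite{cls24}. The first is how
``$n\gg m$'' is used in its Theorem D.2, to absorb the same $m^2$ term. The
second is implicit in its Lemma E.3, which needs
$\exp(-\Theta(n^{4/5}))\le\delta/m$. Our displayed bound holds for all $m$, $n$
and $\delta$.

The Softmax statements make no assumption on the distribution of the inputs.

\begin{theorem}[Softmax decoding, informal version of
Theorem~\ref{thm:soft:formal}]\label{thm:soft}
Any cache can be preprocessed in polynomial time so that decoding $m$ tokens,
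with Softmax attention restricted to $\NN(n^{4/5},q,K)$, takes $O(mn^{4/5})$ time
in the worst case.
\end{theorem}

The restriction changes the output little when the retained scores dominate.

\begin{theorem}[Softmax error, informal version of
Theorem~\ref{thm:err:formal}]\label{thm:err}
Under $(\gamma,\beta_1,\beta_2)$ massive activation, restricting Softmax
attention to $\NN(n^\gamma,q,K)$ changes each output entry by at most
$2\|V\|_\infty/n^{\gamma+(\beta_1-\beta_2)\|q\|-1}$.
\end{theorem}

\section{Extension on Prompt Prefilling}\label{sec:ext}

For $m=\Theta(n)$, the bound in \cite{cls24} is
$O(n^{2-1/\lfloor d/2\rfloor}+n^{9/5})$, obtained from a second HSR data
structure with cheaper preprocessing. Our ReLU preprocessing is already linear,
so the same algorithm applies and the first term disappears.

\begin{theorem}[ReLU prefilling, informal version of
Theorem~\ref{thm:relu:formal}]\label{thm:relu_pre}
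For inputs as in Theorem~\ref{thm:relu} with $m=\Theta(n)$,
Algorithm~\ref{alg:relu} computes $\Attn_r(Q,K,V)$ in total time
$O(n^{8/5}+n\log(1/\delta))$, with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Softmax prefilling, informal version of
Theorem~\ref{thm:soft_pre:formal}]\label{thm:soft_pre}
For arbitrary inputs with $m=\Theta(n)$ and $d\ge2$, Softmax attention restricted
to the sets $\NN(n^{4/5},q_i,K)$ can be computed in expected time
$O(n^{2-1/\lfloor d/2\rfloor}+n^{9/5})$.
\end{theorem}

Only Theorem~\ref{thm:soft_pre} quotes an outside result, the classical bound on
the number of vertices of a polytope.

\section{Technical Overview}\label{sec:overview}

\subsection{Long Keys in ReLU Attention}
By Eq.~\eqref{eq:factor}, a score above $b$ forces $\|q\|>\rho_q$ or
$\|k\|>\rho_k$. A Gaussian vector is longer than $2\sigma\sqrt u$ with
probability at most $2^{d/2}e^{-u}$. So typically no query is long, and only an
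$O(n^{-0.4})$ fraction of the keys are.

\subsection{A Lookup Table for Softmax Attention}
Arbitrary keys may all have the same length, so here we use convexity. Sample
$\wt O(n^{1/5})$ keys. The pairs (query, threshold) that reject every sampled key
rejected by the current pair form, after scaling, a polytope. Write the current
pair as a convex combination of $O(1)$ vertices. Every key it accepts is accepted
by one of these vertices. Each vertex accepts only $n^{4/5}$ further keys, since
otherwise the sample would contain one of them. There are polynomially many
possible vertices, so their answers can be stored in advance.

\subsection{Error Analysis}
Full attention is a weighted average of attention on the retained keys and
attention on the others. The error is at most $2\|V\|_\infty$ times the weight of
the second part.

\section{Discussion and Future Work}\label{sec:discussion}

The Gaussian model does not test a geometric index, because lengths alone solve
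it. In fact the threshold \eqref{eq:b} is so high that, for fixed $d,\delta$ and
extremely large $n$, the matrix $A_r$ is zero with probability at least
$1-\delta$ (Remark~\ref{rem:zero}). None of our proofs uses this. For lower
thresholds or other distributions, Lemma~\ref{lem:table} still computes a ReLU
row with $k$ nonzero entries in $O(n^{4/5}+k)$ time. It would be useful to find a
model of trained keys in which directions matter and retrieval has only
polynomial dependence on $d$.

\section{Conclusion}\label{sec:conclusion}

The $O(mn^{4/5})$ decoding bound does not need the HSR theorem. A list of long
keys proves it for Gaussian ReLU attention, and a table built from one sample
proves it for Softmax attention on arbitrary keys.

\begin{thebibliography}{AESW91}
\small

\bibitem[AEM92]{aem92}
P.~K. Agarwal, D.~Eppstein, and J.~Matou\v{s}ek.
Dynamic half-space reporting, geometric optimization, and minimum spanning trees.
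In \emph{FOCS}, 1992.

\bibitem[AESW91]{aesw91}
P.~K. Agarwal, H.~Edelsbrunner, O.~Schwarzkopf, and E.~Welzl.
Euclidean minimum spanning trees and bichromatic closest pairs.
\emph{Discrete Comput. Geom.}, 6, 1991.

\bibitem[ALS+22]{als22}
J.~Alman, J.~Liang, Z.~Song, R.~Zhang, and D.~Zhuo.
Bypass exponential time preprocessing: Fast neural network training via
weight-data correlation preprocessing. arXiv:2211.14227, 2022.

\bibitem[Cla88]{c88}
K.~L. Clarkson.
A randomized algorithm for closest-point queries.
\emph{SIAM J. Comput.}, 17, 1988.

\bibitem[CLS+24]{cls24}
B.~Chen, Y.~Liang, Z.~Sha, Z.~Shi, and Z.~Song.
HSR-enhanced sparse attention acceleration. arXiv:2410.10165, 2024.

\bibitem[DA26]{da26}
M.~Dehghankar and A.~Asudeh.
Sparse attention as a range searching problem: Towards an inference-efficient
index for KV cache. arXiv:2605.06763, 2026.

\bibitem[GHS+25]{ghs25}
S.~Gupta, B.~Huang, B.~Saha, Y.~Xu, and C.~Ye.
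Subquadratic algorithms and hardness for attention with any temperature.
arXiv:2505.14840, 2025.

\bibitem[HAP+26]{hap26}
L.~Haverbeck, C.~Amo Alonso, A.~F. Posada-Moreno, S.~Trimpe, and M.~Pavone.
Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

\bibitem[HC26]{hc26}
Z.~Huang and G.~Chen.
Softmax attention with any temperature in fixed dimension: Matching the best
known maximum-inner-product bounds. arXiv:2611.06055, 2026.

\bibitem[HW87]{hw87}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem[KBKW24]{kbkw24}
R.~Kannan, C.~Bhattacharyya, P.~Kacham, and D.~P. Woodruff.
LevAttention: Time, space, and streaming efficient algorithm for heavy
attentions. arXiv:2410.05462, 2024.

\bibitem[Mat92]{m92}
J.~Matou\v{s}ek.
Reporting points in halfspaces. \emph{Comput. Geom.}, 2, 1992.

\bibitem[McM70]{m70}
P.~McMullen.
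The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17, 1970.

\bibitem[Mei93]{m93}
S.~Meiser.
Point location in arrangements of hyperplanes.
\emph{Inform. and Comput.}, 106, 1993.

\bibitem[Sei95]{s95}
R.~Seidel.
The upper bound theorem for polytopes: an easy proof of its asymptotic version.
\emph{Comput. Geom.}, 5, 1995.

\bibitem[SYZ21]{syz21}
Z.~Song, S.~Yang, and R.~Zhang.
Does preprocessing help training over-parameterized neural networks?
In \emph{NeurIPS}, 2021.

\bibitem[TGM15]{tgm15}
C.~Teflioudi, R.~Gemulla, and O.~Mykytiuk.
LEMP: Fast retrieval of large entries in a matrix product.
In \emph{SIGMOD}, 2015.

\bibitem[VSP+17]{vsp17}
A.~Vaswani et al.
Attention is all you need. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Section~\ref{app:limits} lists limitations. Section~\ref{app:relu} proves the
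main theorem together with its prefilling version. Sections~\ref{app:soft},
\ref{app:pre} and~\ref{app:err} treat Softmax decoding, prefilling and error.

\section{Limitations}\label{app:limits}

Our constants grow at least exponentially with $d$, and we report no experiments.
The Softmax results differ from \cite{cls24} in two respects. First, our
prefilling algorithm is randomized: its output is always correct, but its time
bound is an expectation. Second, our decoding table takes $\wt O(n^{1+d/5})$ time
to build from a random sample. The decoding theorem of \cite{cls24} does not
count preprocessing, but its algorithm lists a cost of
$O(n^{\lfloor d/2\rfloor})$. Ours is smaller for $d=4$ and $d\ge6$, equal up to
logarithms for $d=5$, and larger for $d\le3$. Neither difference affects the ReLU
theorems.

\section{ReLU Attention Decoding and Prefilling}\label{app:relu}

\begin{theorem}[Formal version of Theorems~\ref{thm:relu}
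and~\ref{thm:relu_pre}]\label{thm:relu:formal}
Suppose that:
\begin{itemize}
\item The keys $k_1,\dots,k_n$ are independent, with law $\N(0,\sigma_k^2I_d)$.
\item Each of the queries $q_1,\dots,q_m$ has law $\N(0,\sigma_q^2I_d)$. They may
depend on each other and on the keys.
\item $\delta\in(0,1)$, and $b$ is given by Eq.~\eqref{eq:b}.
\end{itemize}
Then Algorithm~\ref{alg:relu} always returns the exact ReLU attention, and
\textsc{Init} takes $O(nd)$ time. With probability at least $1-\delta$, every
query reads at most
\[
\ell:=2^{1+d/2}n^{3/5}+\log(3/\delta)
\]
of the $n$ keys. In that case decoding takes $O(md(\ell+m))$ time, and prefilling
takes $O(nd+md\ell)$ time in total.
\end{theorem}

\begin{proof}
{\bf Correctness.} If $\|q\|\le\rho_q$ and $j\in[n]\setminus L$, then
\[
\langle q,k_j\rangle\le\|q\|\,\|k_j\|\le\rho_q\rho_k=b\sqrt d
\]
by Cauchy--Schwarz and Eq.~\eqref{eq:factor}. So every skipped key has weight
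zero.

{\bf Running time.} A standard normal $z$ has
$\E[e^{z^2/4}]=(2\pi)^{-1/2}\int e^{-z^2/4}\,\mathrm dz=\sqrt2$. Hence, for
$g\sim\N(0,\sigma^2I_d)$ and $u\ge0$, Markov's inequality applied to
$e^{\|g\|^2/(4\sigma^2)}$ gives
\begin{equation}\label{eq:tail}
\Pr[\|g\|>2\sigma\sqrt u]\le2^{d/2}e^{-u}.
\end{equation}
Take $u=d+\log(m/\delta)$. The probability that some query is longer than
$\rho_q$ is at most $(\sqrt2/e)^d\delta\le2\delta/3$.

Take $u=0.4\log n$. The keys enter $L$ independently, each with probability
$p\le2^{d/2}n^{-2/5}$. Therefore
\[
\Pr[|L|>\ell]\le e^{-\ell}\E[e^{|L|}]=e^{-\ell}(1+(e-1)p)^n
\le e^{2np-\ell}\le\delta/3,
\]
where the steps use Markov's inequality, independence, $1+x\le e^x$, and the
definition of $\ell$.

Outside these two events, every query reads only the at most $\ell$ keys in $L$
and, when decoding, at most $m$ generated keys. Each key read costs $O(d)$, and
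\textsc{Init} computes $n$ norms.
\end{proof}

This completes the proof of the main theorem. The next two remarks are not used
in any proof.

\begin{remark}[Sparsity in every dimension]
Let $Q$ be independent of $K$. Given a query with $\|q\|\le\rho_q$, the scores are
independent Gaussians, each above $b$ with probability at most
$\exp(-\rho_k^2/(2\sigma_k^2))=n^{-4/5}$. Counting as we did for $L$, with
probability at least $1-\delta$ every row of $A_r$ has at most
$2n^{1/5}+\log(3m/\delta)$ nonzero entries, whatever $d$ is. This sharpens the
sparsity bound of \cite[Lemma 6.1]{cls24}.
\end{remark}

\begin{remark}[The threshold is very high]\label{rem:zero}
Using $\E[e^{2z^2/5}]=\sqrt5$ instead gives
$\Pr[\|g\|^2>2.5\sigma^2u]\le5^{d/2}e^{-u}$. Take $u=d+\log(m/\delta)$ for the
queries and $u=1.024\log n$ for the keys. The two bounds on squared norms multiply
to $b^2d$, so $\Pr[A_r\ne0]\le0.83\,\delta+5^{d/2}n^{-0.024}$.
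\end{remark}

\section{Softmax Attention Generation Decoding}\label{app:soft}

For vectors $a_1,\dots,a_N\in\R^{d+1}$ with $N\le n$, and for $x\in\R^{d+1}$, put
\[
F(x):=\{j\in[N]:\langle x,a_j\rangle>0\}.
\]
With $a_j=(k_j,-1)$ and $x=(q/\sqrt d,b)$, this is the set of keys with score
above $b$. Fix $1\le t\le n$, and let $S$ consist of
$s:=\lceil(2d+6)\,t\log(2n+1)\rceil$ independent uniform draws from $[N]$. Call
$S$ \emph{good} if it meets every set $F(y)\setminus F(x)$ that has more than
$N/t$ elements. We first give the usual $\epsilon$-net argument.

\begin{lemma}[Sampling]\label{lem:net}
$S$ is good with probability at least $1-n^{-4}$.
\end{lemma}

\begin{proof}
Let $f(N,c)$ be the largest number of sign vectors in $\{-,0,+\}^N$ taken by $N$
linear forms on $\R^c$. The points with a given sign vector form a convex set. A
new nonzero form splits such a set only if its kernel meets the set, and then
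into at most three parts. So $f(N,c)\le f(N-1,c)+2f(N-1,c-1)$. Since
$f(0,c)=f(N,0)=1$, induction gives $f(N,c)\le(2N+1)^c$.

There are thus at most $(2n+1)^{2d+2}$ sets $F(y)\setminus F(x)$. One with more
than $N/t$ elements is missed with probability at most
$e^{-s/t}\le(2n+1)^{-2d-6}$.
\end{proof}

Positive scaling does not change $F(x)$, so we assume that $x$ lies in the cube
$C:=[-1,1]^{d+1}$. Then $x$ lies in the polytope
\[
P_x:=\{y\in C:\langle y,a_j\rangle\le0\text{ for all }j\in S\setminus F(x)\}.
\]

\begin{lemma}[Lookup table]\label{lem:table}
For every $S$, the following hold.
\begin{itemize}
\item {\bf Part 1.} Given $x$, in $O(s)$ time we can find at most $2^{d+1}$
nonzero vertices $v$ of $P_x$, called its \emph{pivots}, with
$F(x)\subseteq\bigcup_vF(v)$. If $S$ is good, each has
$|F(v)|\le|F(x)|+N/t$.
\item {\bf Part 2.} After $O(Ns^d)$ preprocessing, we can list $F(x)$ for any $x$.
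This takes $O(s+N/t+|F(x)|)$ time if $S$ is good, and $O(s+N)$ time otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} If $x$ is not a vertex of $P_x$, choose a nonzero direction
orthogonal to the normals of all constraints tight at $x$. The line through $x$ in
this direction meets $P_x$ in a segment, which we find in $O(s)$ time. At each
endpoint the old tight constraints remain tight, and so is one whose normal is not
orthogonal to the direction. Thus the rank of the tight normals increases. Repeat
from both endpoints, in the same polytope. After at most $d+1$ levels, $x$ is a
convex combination of at most $2^{d+1}$ vertices.

If $\langle x,a_j\rangle>0$, then $\langle v,a_j\rangle>0$ for one of these
vertices $v$, and this $v$ is nonzero. Finally, $v\in P_x$ says that
$F(v)\setminus F(x)$ misses $S$, which gives the size bound.

{\bf Proof of Part 2.} A pivot is the unique solution of $d+1$ tight constraints,
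which Part 1 supplies. At least one comes from a facet of $C$, because the other
constraints are homogeneous and the pivot is nonzero. So, over all $x$, the pivots
are named by $O(s^d)$ tuples of constraints from $S$ and $C$. For each such tuple
with a unique solution $v$, compute $F(v)$ in $O(N)$ time and store it in an array
indexed by the tuple.

To answer $x$, scan the lists of its pivots and keep the indices $j$ with
$\langle x,a_j\rangle>0$. Report each $j$ only at the first pivot $v$ with
$\langle v,a_j\rangle>0$. Part 1 gives correctness and the time bound.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:soft}]\label{thm:soft:formal}
Suppose that:
\begin{itemize}
\item $K,V$ and the queries are arbitrary, and $m=O(n^{4/5})$.
\item Each query $q$ has a threshold that cuts out $R=\NN(n^{4/5},q,K)$.
\end{itemize}
After $\wt O(n^{1+d/5})$ preprocessing, which succeeds with probability at least
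$1-n^{-4}$, any $m$ tokens can be decoded with the cache restricted to $R$ in
$O(mn^{4/5})$ time. Deterministic polynomial-time preprocessing gives the same
bound with certainty.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:net} and~\ref{lem:table} with $N=n$ and $t=n^{1/5}$. With a
good sample, each $R=F(x)$ is listed in $O(n^{4/5})$ time. The weighted average
over $R$ and the generated tokens takes $O(n^{4/5}+m)$ time.

For the deterministic version, list the polynomially many sign vectors by adding
one form at a time and testing each extension by linear programming. Then build
$S$ greedily. Some index always lies in at least a $1/t$ fraction of the large
sets $F(y)\setminus F(x)$ not yet met. By the count in Lemma~\ref{lem:net}, $s$
such choices meet them all.
\end{proof}

\section{Softmax Attention Prompt Prefilling}\label{app:pre}

In prefilling we cannot afford the whole table, so we compute only the entries
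that are used. We count them with the following classical fact.

\begin{fact}[Upper bound theorem \cite{m70}; see \cite{s95} for a short
proof]\label{fact:ubt}
For fixed $d$, a bounded polyhedron in $\R^d$ defined by $M$ linear inequalities
has $O(M^{\lfloor d/2\rfloor})$ vertices.
\end{fact}

\begin{theorem}[Formal version of
Theorem~\ref{thm:soft_pre}]\label{thm:soft_pre:formal}
Suppose that:
\begin{itemize}
\item $Q,K,V$ are arbitrary, $m=\Theta(n)$, and $h:=\lfloor d/2\rfloor\ge1$.
\item Each query $q_i$ has a threshold that cuts out $R_i=\NN(n^{4/5},q_i,K)$.
\end{itemize}
Then all the outputs $\Attn_{R_i}(q_i)$ can be computed exactly in expected time
$O(n^{2-1/h}+n^{9/5})$.
\end{theorem}

\begin{proof}
It is enough to list the sets $R_i=F(x_i)$, and we may take $n$ large. Splitting
the queries into $O(1)$ groups, assume $m\le n$. The claimed bound is
$O(n^{9/5})$ for every $h\le5$, so after padding with zero coordinates assume
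$h\ge5$. Put $t:=n^{1/(h+1)}\le n^{1/6}$.

{\bf Batches.} Given $g\le n$ vectors $x$ and $N\le n$ of the vectors $a_j$, we
can list all pairs with $\langle x,a_j\rangle>0$ by exchanging their roles. Build
the table of Lemma~\ref{lem:table} on the $x$'s, with parameter $t^{1/4}$ and a
fresh sample, and query it with each $a_j$. By Lemma~\ref{lem:net}, the expected
time is
\begin{equation}\label{eq:batch}
\wt O(g\,t^{d/4}+Nt^{1/4}+gNt^{-1/4})+O(\text{number of pairs listed}).
\end{equation}

{\bf Rounds.} In each round, draw a fresh sample $S$ of the $n$ keys with
parameter $t$, and serve the remaining queries $x$ with $F(x)\cap S=\emptyset$. A
query fails this test with probability at most
$s\lceil n^{4/5}\rceil/n=\wt O(n^{-1/30})\le1/2$. So the expected number of rounds
is $O(\log n)$.

All queries served in a round have the same polytope $P_x$. Each of its nonzero
vertices is a vertex of its intersection with one of the $2d+2$ facets of $C$.
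These facets have dimension $d$, so by Fact~\ref{fact:ubt} there are
$O(s^h)=\wt O(t^h)$ distinct pivots. Testing the queries, finding their pivots and
grouping equal pivots by sorting takes $\wt O(nt)$ time.

Run one batch on the pivots and all the keys, to obtain the lists $F(v)$. Then,
for each pivot $v$, run one batch on the served queries having that pivot and the
keys in $F(v)$. By Part 1 of Lemma~\ref{lem:table}, this lists $F(x)$ for every
served query, each index $O(1)$ times.

{\bf Cost.} Suppose $S$ is good. Then $|F(v)|=O(n^{4/5}+n/t)=O(t^h)$. Summing over
the batches of the round, and using $n=t^{h+1}$,
\[
\sum g=O(t^{h+1}),\qquad \sum N=\wt O(t^{2h}),\qquad \sum gN=\wt O(t^{2h+1}).
\]
The first batch lists $\wt O(t^{2h})$ pairs, and the others list $O(n^{4/5})$
pairs per served query. By Eq.~\eqref{eq:batch} and $d\le2h+1$, the round has
expected cost $\wt O(t^{2h+3/4})$, plus $O(n^{4/5})$ per served query. A bad $S$
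has probability at most $n^{-4}$ and leads to expected cost $O(n^3)$, which is
negligible. Each query is served once, so the total expected time is
\[
\wt O\bigl(n^{2-5/(4h+4)}\bigr)+O(n^{9/5}).
\]
Since $h\ge5$, we have $5/(4h+4)>1/h$, which absorbs the logarithms.
\end{proof}

\section{Error Analysis of Softmax Attention}\label{app:err}

The error bound of \cite{cls24} does not involve HSR. For completeness we give
their argument, shortened by writing the output as a mixture.

\begin{theorem}[Formal version of Theorem~\ref{thm:err}]\label{thm:err:formal}
Suppose that $(q,K)$ has $(\gamma,\beta_1,\beta_2)$ massive activation, and let
$R=\NN(n^\gamma,q,K)$. Then
\[
\|\Attn_R(q)-\Attn_s(q,K,V)\|_\infty
\le\frac{2\|V\|_\infty}{n^{\gamma+(\beta_1-\beta_2)\|q\|-1}}.
\]
\end{theorem}

\begin{proof}
We may assume that $\ov R:=[n]\setminus R$ is nonempty. Put
$Z_J:=\sum_{j\in J}e^{\langle q,k_j\rangle}$ and $w:=Z_{\ov R}/Z_{[n]}$. Then
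\[
\Attn_s(q,K,V)=(1-w)\Attn_R(q)+w\Attn_{\ov R}(q).
\]
Both $\Attn_R(q)$ and $\Attn_{\ov R}(q)$ are weighted averages of rows of $V$, so
the error is at most $2w\|V\|_\infty$. By Definition~\ref{def:massive},
$Z_{\ov R}\le n^{1+\beta_2\|q\|}$. By the same definition and Jensen's inequality,
$Z_R\ge n^{\gamma+\beta_1\|q\|}$. The claim follows from $w\le Z_{\ov R}/Z_R$.
\end{proof}

\end{document}
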